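# Maxima of minima of few linear functions in regression and the Kakeya conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares regression on $[0,1]^d$ by maxima of $K$ minima of $L$ linear functions. For $(p,C)$-smooth regression functions with $p\le 2$, Bagirov, Clausen and Kohler obtained the optimal rate, up to a logarithmic factor, with $L=2d+1$. We ask how far $L$ can be reduced. Fix $L$, take the worst case over the distributions, and choose the best deterministic $K$. For $d\le3$ we show that the expected $L_2$ error is
$$n^{-2p^*/(2p^*+d)+o(1)},\qquad p^*=\min\{p,\,2,\,(L-d)_+\}.$$
The upper bound holds in every dimension, so $L=d+2$ always suffices for $p\le 2$. The lower bound holds whenever the Kakeya conjecture, in its lower Minkowski form, holds in dimension $\min\{L,d\}$. Conversely, if the formula is correct in all dimensions, then so is this conjecture.

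*Key words and phrases:* Kakeya conjecture, least squares, lower bounds, max-min functions, nonparametric regression, rate of convergence.

*MSC subject classifications:* Primary 62G08; secondary 41A25, 42B25.

## 1 Introduction

**1.1 Scope of this paper.** Bagirov, Clausen and Kohler (2009) estimate a regression function by a maximum of $K$ minima, each formed from $L$ linear functions. They let $K$ grow with the sample size and keep $L$ fixed, with $L=2d+1$ for smooth functions of $d$ variables and $L=3$ for single index models. The purpose of $L$ is localization: a minimum of enough linear functions can be made very negative outside a small cell.

A minimum of $L\le d$ linear functions cannot be localized, because it is linear along all lines of some direction. If it fits a strictly concave function at one point, it is too large further along such a line. This rules out uniform approximation. It does not rule out a small $L_2$ error, since the errors of different minima may all fall into one small set. We show that the possible extent of this overlap is governed by the Kakeya problem, and we use this to determine how the rate depends on $L$.

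**1.2 Regression estimation.** Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed. Write $\mu$ for the distribution of $X$ and $m(x)=\mathbf E\{Y|X=x\}$. For $p=k+\beta$ with $k\in\mathbb N_0$ and $0<\beta\le1$, we call $m$ $(p,C)$-smooth if its partial derivatives of order $k$ are Hölder continuous with exponent $\beta$ and constant $C$.

Fix $p,C>0$ and put $I=[0,1]^d$. Let $\mathcal P$ be the class of distributions for which $X\in I$ a.s., $\mathbf E\exp(Y^2)\le e^4$, and $m$ is $(p,C)$-smooth on $I$ with $|m|\le1$.

**1.3 Definition of the estimate.** Linear functions may have a constant term. Set
$$\mathcal F(K,L)=\Big\{\max_{k\le K}\min_{l\le L}\ell_{k,l}\ :\ \ell_{k,l}:\mathbb R^d\to\mathbb R\text{ linear}\Big\}.$$
These classes increase with $K$ and $L$. The estimate $m_{n,K,L}$ is obtained by minimizing $\sum_i|f(X_i)-Y_i|^2$ over $\mathcal F(K,L)$ and truncating at $\pm\beta_n$, where $\beta_n=c_1\log n$. Any measurable rule may be used to choose among minimizers. We study
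$$R_n(L)=\inf_{K\in\mathbb N}\ \sup_{\mathcal P}\ \mathbf E\int|m_{n,K,L}-m|^2\,d\mu .$$

**1.4 Main results.** A Besicovitch set is a compact set containing a unit segment in every direction. By the *Kakeya conjecture in dimension $r$* we mean that every Besicovitch set in $\mathbb R^r$ has lower Minkowski dimension $r$. Put
$$p^*=\min\{p,\,2,\,(L-d)_+\}.$$
If the conjecture holds in dimension $\min\{L,d\}$, we prove
$$R_n(L)=n^{-2p^*/(2p^*+d)+o(1)}.\tag{1}$$
Thus $d$ linear functions per minimum give no polynomial rate, and each of the next two makes one more order of smoothness usable. The upper bound in (1) needs no conjecture. We also prove that a counterexample to the conjecture in any dimension would make (1) false in all sufficiently large dimensions.

**1.5 Discussion of related results.** The closest work is Bagirov, Clausen and Kohler (2009), whose oracle inequality we use. Ovchinnikov (2002) represents continuous piecewise linear functions in max-min form with unrestricted $L$. Wang and Sun (2005) show that $d+1$ linear functions per term suffice for signed *sums* of maxima, where cancellation is possible. Balázs (2025) obtains near-optimal rates for Lipschitz functions with related classes. For $L=1$ see Ghosh et al. (2019). We are not aware of published work that determines the least $L$ giving the optimal rate.

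The Kakeya conjecture is trivial for $r=1$. It was proved for $r=2$ by Davies (1971) and for $r=3$ by Wang and Zahl (2025, Theorem 1.1), in the stronger form with Hausdorff dimension. A preprint of OpenAI (2026) states the Hausdorff form for $r=4$. We have not checked its proof, and we say where it is used.

Covering a set by lines or planes with little excess measure goes back to Nikodym (1927), Davies (1952) and Falconer (1986). The following ideas in our proofs are also borrowed.

- Lemma 2 iterates a projective image of the planar construction in Keich (1999).
- The projective passage from Kakeya to Nikodym configurations in Lemma 3 is from Tao (1999).
- Lemma 4 is folklore and is proved for completeness.
- Keleti (2016) uses products to compensate for the loss of one dimension, as we do in Lemma 6.
- The cones used for $L=d+1$ are familiar from Lipschitz interpolation, cf. Beliakov (2006).

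**1.6 Notations.** We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $B(x,\rho)$ for a closed Euclidean ball, and $|E|$ for Lebesgue measure. The relation $a\lesssim b$ means $a\le cb$, where $c$ may depend on dimensions and other fixed parameters, including $L,p,C,c_1$. It never depends on $n$, $K$, the scales or the distribution. The sample size is always sufficiently large.

**1.7 Outline of the paper.** Section 2 states the results. Section 3 applies them in cases that need no conjecture. Section 4 contains the proofs.

## 2 Analysis of the rate of convergence of the estimate

We begin with upper bounds.

**Theorem 1.** *Let $d\ge1$ and $p>0$.*

*(a) If $L\ge d+1$, then $R_n(L)\lesssim\big(\log(n)^3/n\big)^{2p^*/(2p^*+d)}$.*

*(b) If $2\le L\le d$, then $R_n(L)\lesssim(\log n)^{-(L-1)}$.*

The lower bounds involve a measure of how much tubes with different directions can overlap.

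**Definition 1.** *For $r\ge2$, $0<\delta<1$ and $a,b\in\mathbb R^{r-1}$ let*
$$T_\delta(a,b)=\{(y,u)\in\mathbb R^{r-1}\times[-1,1]:\|y-au-b\|_\infty\le\delta\}.$$
*Set*
$$\kappa_r(\delta)=\inf\frac{|\bigcup_iT_\delta(a_i,b_i)|}{\sum_i|T_\delta(a_i,b_i)|},$$
*where the infimum runs over nonempty finite families with $a_i\in[0,1]^{r-1}$ and $\|a_i-a_j\|_\infty\ge\delta$ for $i\ne j$. Set $\kappa_1=1$.*

Two fixed functions suffice for the approximation bounds. Let $m^\pm(x)=\pm\|x\|^2$ and
$$A^\pm(K,L)=\inf_{f\in\mathcal F(K,L)}\int_I\min\{|f-m^\pm|^2,1\}\,dx .$$

**Theorem 2.** *Fix $d$ and $L$. For all sufficiently large $K$:*

*(a) $A^-(K,L)\gtrsim\kappa_L(K^{-4})$ if $L\le d$;*

*(b) $A^-(K,d+1)\gtrsim K^{-2/d}\,\kappa_d(K^{-4})$;*

*(c) $A^+(K,L)\gtrsim K^{-4/d}\,\kappa_d(K^{-4})$.*

**Corollary 1.** *If the Kakeya conjecture holds in dimension $\min\{L,d\}$, then (1) holds for every $p>0$. In particular, (1) holds whenever $\min\{L,d\}\le3$.*

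The next theorem shows what a counterexample to the conjecture would do to the estimate.

**Theorem 3.** *Suppose that the Kakeya conjecture fails in some dimension. Then there is $Q\in\mathbb N$ with the following property. For all $k\ge1$, $d\ge Qk$ and $0<p\le2$,*
$$R_n(d+2-k)\lesssim\Big(\frac{\log(n)^3}{n}\Big)^{2p/(2p+d+Qk)}$$
*along an infinite sequence of sample sizes $n$.*

**Corollary 2.** *The following statements are equivalent.*

*(i) The Kakeya conjecture holds in every dimension.*

*(ii) Formula (1) holds for all $d$, $L$ and $p$.*

*(iii) For $p=1$ and every $d$, $R_n(d)\ge n^{-o(1)}$.*

*(iv) For $p=2$ and every $d$, $R_n(d+1)\ge n^{-2/(2+d)-o(1)}$.*

**Remark 1.** The equivalence concerns all dimensions together. We do not prove it dimension by dimension.

**Remark 2.** For $2\le L\le d$, Theorem 1 and the proof of Corollary 1 give, without any conjecture,
$$\kappa_L(n^{-4})\lesssim R_n(L)\lesssim(\log n)^{-(L-1)}.$$
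The exponent $L-1$ is the one achieved by the Besicovitch sets of Fernández-Delgado and de la Salle (2026) and Altaf (2026). An improvement of Theorem 1(b) would give families of tubes in $\mathbb R^L$ with $\kappa_L(\delta)=o(|\log\delta|^{-(L-1)})$ along a sequence of scales.

## 3 Application to low dimensions and single index models

For $p=2$, Corollary 1 gives $R_n(L)=n^{-\gamma+o(1)}$ with the following exponents $\gamma$. The last row uses OpenAI (2026) for $L=4,5$.

| | $L=3$ | $L=4$ | $L=5$ | $L\ge6$ |
|---|---|---|---|---|
| $d=2$ | $1/2$ | $2/3$ | $2/3$ | $2/3$ |
| $d=3$ | $0$ | $2/5$ | $4/7$ | $4/7$ |
| $d=4$ | $0$ | $0$ | $1/3$ | $1/2$ |

In these dimensions the least $L$ giving the optimal exponent is $d+1$ for $p\le1$ and $d+2$ for $1<p\le2$. For $p>2$ no fixed $L$ gives it. For $d=4$ these statements again rely on that preprint.

Theorem 2 is deterministic, so it also applies to approximate minimization and to data-dependent choices of $K$. For example, let $d\ge3$, let $X$ be uniform, and let $m$ be a small positive multiple of $m^-$. Every estimate obtained by truncating a member of $\mathcal F(n^2,3)$ at $\pm\beta_n$ has $L_2$ error at least $n^{-o(1)}$. So the choice $L=3$, designed for single index models, can lose every polynomial rate when that model is wrong.

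Within single index models, apply Theorem 2 with $d=1$ on lines parallel to the first axis. For uniform $X$ and $m(x)=-(x^{(1)})^2$, the error with $L=2$ is $\gtrsim K^{-2}$. For $m(x)=(x^{(1)})^2$, the error with any fixed $L$ is $\gtrsim K^{-4}$. Hence in Corollary 2 of Bagirov, Clausen and Kohler (2009), $L=3$ cannot be lowered when $p>1$, and the restriction $p\le2$ from their introduction is needed.

## 4 Proofs

Theorem 1 of Bagirov, Clausen and Kohler (2009) gives, for $KL\le n^2$,
$$\mathbf E\int|m_{n,K,L}-m|^2d\mu\le c\,\frac{KL\log(n)^3}{n}+2\inf_{f\in\mathcal F(K,L)}\int|f-m|^2d\mu.\tag{2}$$
In their proof $c$ depends on the distribution only through bounds on $|m|$ and on the exponential moment. It is therefore uniform over $\mathcal P$.

For $y\in\mathbb R^q$ put $\gamma(y)=\max\{y^{(1)},\dots,y^{(q)},-\sum_iy^{(i)}\}$. Then $-\gamma$ is a minimum of $q+1$ linear functions, and
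$$\|y\|_\infty/q\le\gamma(y)\le q\|y\|_\infty .$$

**Definition 2.** *Let $0<\eta\le1$. A $(q,\eta)$-system of size $K$ consists of points $x_1,\dots,x_K\in I$ and affine maps $P_1,\dots,P_K:\mathbb R^d\to\mathbb R^q$ such that $\min_i\|P_ix\|_\infty\le\eta$ for all $x\in I$. Its reach is the function*
$$D(x)=\max\{\|x-x_i\|:\|P_ix\|_\infty\le1\}\qquad(x\in I).$$

**Lemma 1.** *Given such a system and a distribution in $\mathcal P$:*

*(a) if $p\le1$, some $f\in\mathcal F(K,q+1)$ satisfies $\int|f-m|^2d\mu\lesssim\eta^2+\int_ID^{2p}dx$;*

*(b) if $p\le2$ and $\eta\le1/(2q^2)$, some $f\in\mathcal F(K,q+2)$ satisfies $\int|f-m|^2d\mu\lesssim\int_ID^{2p}dx$.*

**Proof.** For $u\in I$ write $\tilde x=(x+u)/2$. Averaging over $u$ shows that we can fix $u$ with
$$\int D(\tilde x)^{2p}\mu(dx)\le2^d\int_ID^{2p}dx.$$
Let $y_i$ be the point of $I$ nearest to $2x_i-u$. If $x\in I$ and $\|P_i\tilde x\|_\infty\le1$, then $\|x-y_i\|\le2D(\tilde x)$. We take $f=\max_ig_i$ with the following $g_i$.

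(a) Put $g_i(x)=m(y_i)-2q\gamma(P_i\tilde x)$. If $\|P_i\tilde x\|_\infty>1$, then $g_i(x)\le-1\le m(x)$. Otherwise $g_i(x)\le m(x)+C(2D(\tilde x))^p$. For an index with $\|P_i\tilde x\|_\infty\le\eta$ we also have $g_i(x)\ge m(x)-C(2D(\tilde x))^p-2q^2\eta$.

(b) Let $\ell_i$ be the Taylor polynomial of $m$ at $y_i$, of degree $0$ if $p\le1$ and of degree $1$ otherwise. Put
$$g_i(x)=\ell_i(x)+\Lambda\min\Big\{0,\frac1{2q}-\gamma(P_i\tilde x)\Big\}.$$
Then $g_i\le\ell_i$, with equality where $\|P_i\tilde x\|_\infty\le\eta$. For large $\Lambda$ we have $g_i(x)\le-1$ at all $x\in I$ with $\|P_i\tilde x\|_\infty>1$. Hence $|f(x)-m(x)|\lesssim D(\tilde x)^p$ on $I$. □

For $q<d$ the sets $\{\|P_ix\|_\infty\le1\}$ are unbounded cylinders. The reach can nevertheless be small on average.

**Lemma 2.** *Let $1\le q<d$ and $0<p\le1$. For every large $N$ there is a $(q,\eta)$-system of size $K$ with $\log K\lesssim N$ and $\eta^2+\int_ID^{2p}dx\lesssim N^{-q}$.*

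**Proof.** Put $k=d-q$ and write $x=(z,s)\in[0,1]^q\times[0,1]^k$. Fix an integer $M\ge2$ with $M^{2p}\ge2\cdot20^{kq}$. Let $t_j=M^{-j}$, let $J$ be minimal with $t_J^{2p}\le N^{-q}$, and set $N_j=\lceil N/j^2\rceil$. Since $J\lesssim\log N$, we have $5\cdot4^{-N_j}\le1/(2M)$ for all $j\le J$ when $N$ is large.

The construction has stages $\nu=(j-1)k+l$, where $1\le j\le J$ and $1\le l\le k$. Below, $j$ and $l$ always belong to the stage $\nu$. Define
$$\omega_1=1,\qquad\omega_{\nu+1}=5\cdot4^{-N_j}\omega_\nu,\qquad\rho=\omega_{kJ+1}.$$
Then $\rho\le t_J$ and $\log(1/\rho)\lesssim N$.

*Step 1: linear functions with prescribed values.* For $s_0\in[0,1]^k$ and $1\le i\le2N_j$ put
$$\sigma_\nu(s)=\frac{s^{(l)}}{t_j}-\Big\lfloor\frac{s_0^{(l)}}{t_j}\Big\rfloor,\qquad w_{\nu,i}(s)=\omega_\nu2^{-i}\Big[2+\sigma_\nu(s)\Big(\frac{2i}{N_j}-1\Big)\Big].$$
At $s=s_0$ the bracket lies in $[1,5]$ and is nondecreasing in $i$. At that point, therefore,
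$$\omega_\nu\le2w_{\nu,1},\qquad w_{\nu,i}\le2w_{\nu,i+1},\qquad w_{\nu,2N_j}\le\omega_{\nu+1}.$$

Given $\zeta\in[0,1]$, go through the numbers $w_{\nu,i}(s_0)$ in lexicographic order and subtract each one that does not exceed the current remainder. By induction the remainder after step $(\nu,i)$ is at most $w_{\nu,i}(s_0)$. We obtain digits $a_{\nu,i}\in\{0,1\}$ and $\zeta'\in[0,\rho]$ such that
$$\varphi_{\zeta,s_0}(s)=\zeta'+\sum_{\nu,i}a_{\nu,i}w_{\nu,i}(s)$$
satisfies $\varphi_{\zeta,s_0}(s_0)=\zeta$. Its gradient has norm at most $\sum_\nu3\omega_\nu/t_j\le6M$.

*Step 2: values away from $s_0$.* Let $\nu(s,s_0)$ be the first stage with $|\sigma_\nu(s)|\ge2$. If there is none, then $\|s-s_0\|_\infty\le3t_J$. If it equals $\nu$, then
$$\|s-s_0\|_\infty\le3t_{j-1},\qquad|\sigma_{\nu'}(s)|\le4M^{1+\nu'-\nu}\quad(\nu'\ge\nu).\tag{3}$$
Fix $s$ and $\nu$. We claim that all numbers within distance $\rho$ of some $\varphi_{\zeta,s_0}(s)$ with $\nu(s,s_0)=\nu$ lie in a finite union of intervals $Z_\nu(s)$ with
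$$|Z_\nu(s)|\lesssim20^\nu/N_j.\tag{4}$$

At an earlier stage $\nu'$, the number $\sigma_{\nu'}(s)\in(-2,2)$ is determined by $s$ modulo $1$, so it has at most four possible values. That stage has $5\omega_{\nu'}/\omega_{\nu'+1}$ digit strings. The sum over all earlier stages thus takes at most $20^{\nu-1}/\omega_\nu$ values.

By (3), $\sigma=\sigma_\nu(s)$ takes at most $8M+1$ values. Fix one. The bracket at stage $\nu$ equals $(2\sigma/N_j)(i-i_0)$, where
$$i_0=N_j(1/2-1/\sigma)\in[0,N_j].$$
Put $i_1=\lceil i_0\rceil$. The first $i_1$ digits give at most $2^{i_1}$ values. The other digits of this stage contribute in absolute value at most
$$\frac{2|\sigma|\omega_\nu}{N_j}\sum_{i>i_1}2^{-i}(i-i_1+1)\lesssim\frac{\omega_\nu2^{-i_1}}{N_j}.$$
By (3) and $\omega_{\nu'+1}\le\omega_{\nu'}/(2M)$, the later stages, $\zeta'$ and the tolerance $\rho$ together contribute $\lesssim\omega_{\nu+1}\lesssim\omega_\nu2^{-i_1}/N_j$. Multiplying the number of values by this length proves (4).

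*Step 3: the system.* Let $x_0=(z_0,s_0)$ run through a grid in $I$ of mesh $1/\lceil\rho^{-2}\rceil$, and put
$$P_{x_0}(z,s)=\rho^{-1}\big(z^{(i)}-\varphi_{z_0^{(i)},s_0}(s)\big)_{i\le q}.$$
This is a $(q,\eta)$-system with $\eta\lesssim\rho$ and $\log K\lesssim N$.

Suppose $\|P_{x_0}x\|_\infty\le1$. Then $\|x-x_0\|\lesssim\|s-s_0\|+\rho$. So either $\|x-x_0\|\lesssim t_J$, or for $\nu=\nu(s,s_0)$ we have $z\in Z_\nu(s)^q$ and $\|x-x_0\|\lesssim t_{j-1}$. By (4) and the choice of $M$,
$$\eta^2+\int_ID^{2p}dx\lesssim t_J^{2p}+\sum_{j=1}^JM^{-2p(j-1)}\Big(\frac{20^{jk}j^2}{N}\Big)^q\lesssim N^{-q}.\qquad\square$$

**Proof of Theorem 1.** A $(p,C)$-smooth function on $I$ bounded by $1$ is $(p',C')$-smooth for each $p'\le p$, with $C'$ depending only on the parameters. We may therefore decrease $p$.

(a) Assume $p=p^*$ and let $0<h<1$. If $L\ge d+2$, take a grid $(x_i)$ of mesh $1/\lceil2d^2/h\rceil$ and put $P_ix=(x-x_i)/h$. Lemma 1(b) gives squared error $\lesssim h^{2p}$ with $K\lesssim h^{-d}$.

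If $L=d+1$, then $p\le1$. With the same grid put
$$f(x)=\max_i\big(m(x_i)-Cd^{3/2}h^{p-1}\gamma(x-x_i)\big).$$
The inequality $t^p\le h^p+h^{p-1}t$ gives $f\le m+Ch^p$. The nearest grid point gives $m-f\lesssim h^p$.

In both cases apply (2) with $h=(\log(n)^3/n)^{1/(2p+d)}$.

(b) Assume $p\le1$. Use Lemma 2 with $q=L-1$ and $N=\lfloor c\log n\rfloor$, where $c$ is so small that $K\le\sqrt n$. Then apply Lemma 1(a) and (2). □

For the lower bounds we need to know that few points can have a tube in a small set pointing at them.

**Lemma 3.** *Let $E\subset\mathbb R^r$ be compact, $t>0$ and $0<\delta<1$. Let $G$ be the set of all $x$ for which some unit vector $v$ satisfies*
$$B(x+sv,r\delta t)\subset E\qquad\text{for all }s\in[t/2,t].$$
*Then $\kappa_r(\delta)|G|\lesssim|E|$, with a constant depending only on $r$.*

**Proof.** By scaling, let $t=1$. If $r=1$, then $G\subset(E-1)\cup(E+1)$. Let $r\ge2$.

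The sphere is covered by boundedly many rotations of the cap $\{v^{(r)}\ge3/4\}$. It suffices to treat the compact set $G'$ of points admitting a vector $v$ in this cap. Let $W$ be a unit lattice cube. Some horizontal section of $G'\cap W$ has $(r-1)$-dimensional measure at least $|G'\cap W|$. Translate so that this section lies in $[0,1]^{r-1}\times\{0\}$. Choose in it a maximal set $(a_1,0),\dots,(a_N,0)$ that is $\delta$-separated in the maximum norm. Then $N(2\delta)^{r-1}\ge|G'\cap W|$.

For suitable bounded $b_i$, the set $E$ contains
$$\{(z,s):1/2\le s\le3/4,\ \|z-a_i-sb_i\|_\infty\le\delta\}.$$
These sets lie in a neighbourhood $W^*$ of $W$ of bounded radius. The map $(z,s)\mapsto(3z/s,\,3/s-5)$ has bounded Jacobian on them, and the image of the $i$-th set contains $T_\delta(a_i,5a_i+3b_i)$. Hence
$$|E\cap W^*|\gtrsim\kappa_r(\delta)N\delta^{r-1}\gtrsim\kappa_r(\delta)|G'\cap W|.$$
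Summation over $W$ completes the proof. □

**Proof of Theorem 2.** In (a), fixing $d-L$ coordinates changes $m^-$ only by a constant. By Fubini's theorem we may thus assume $d=L$.

Write $m=m^-$ in (a) and (b), and $m=m^+$ in (c). For a small constant $c_0\le1/5$ define $\tau$ and $\lambda$ as follows:

| | (a) | (b) | (c) |
|---|---|---|---|
| $\tau$ | $c_0$ | $c_0K^{-1/d}$ | $c_0K^{-1/d}$ |
| $\lambda$ | $\tau/100$ | $\tau/100$ | $\tau^2/100$ |

Let $f\in\mathcal F(K,L)$ and $\varepsilon^2=\int_I\min\{|f-m|^2,1\}dx$. We must show
$$\varepsilon^2\gtrsim\lambda^2\kappa_d(K^{-4}).\tag{5}$$
Put $\rho=K^{-7/2}$ and $E=\{x\in I:f(x)-m(x)\ge\lambda\}$. Then $|E|\le\varepsilon^2/\lambda^2$.

*Step 1: removal of exceptional points.* We assign at most one *centre* to each of the $K$ minima $g$. In (a) there are no centres. In (b) the centre is the point where the $d+1$ linear functions of $g$ agree, provided that there is exactly one such point. In (c) it is the maximizer on $\mathbb R^d$ of the strongly concave function $g-m$.

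Remove from $[1/4,3/4]^d$:

1. the points with $|f-m|>\lambda$;
2. the points within distance $\rho$ of a hyperplane $\{\ell=\ell'\}$, where $\ell,\ell'$ occur in $f$ and have different gradients;
3. the points where $|\ell|\le d+1$ for some $\ell$ occurring in $f$ with $\|\nabla\ell\|>K^{5/4}$;
4. the points within distance $2\tau$ of a centre.

The first set has measure at most $\varepsilon^2/\lambda^2$. The others have measure $\lesssim K^2\rho$, $\lesssim K^{-1/4}$ and $\lesssim c_0^d$, respectively, with constants independent of $c_0$. For small $c_0$ and large $K$ the remaining set $G$ therefore satisfies
$$|G|\ge2^{-d-1}-\varepsilon^2/\lambda^2.\tag{6}$$

Let $x\in G$. The order of the linear functions is constant on $B(x,\rho)$. So $f=g=\ell$ on this ball, for one of the minima $g$ and one of its linear functions $\ell$. Since $|\ell(x)|\le d+1$, we have $\|\nabla\ell\|\le K^{5/4}$. As $\lambda\gtrsim K^{-2}$, for large $K$ the function $\psi=\ell-m$ changes by at most $\lambda/2$ between points of $I$ at distance at most $\rho$.

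We claim that there are a unit vector $v$ and $t\in\{1/5,\tau\}$ with
$$B(x+sv,\rho/2)\subset E\qquad\text{for all }s\in[t/2,t].\tag{7}$$
All such balls lie in $I$, so only $f-m\ge\lambda$ has to be checked.

*Step 2: proof of (7) in (a) and (b).* The set $\Pi=\{y:g(y)=\ell(y)\}$ is defined by $L-1$ linear inequalities. It contains $B(x,\rho)$, and $f-m\ge\psi$ on it. Let $\Gamma$ be its recession cone and $w=\nabla\psi(x)$. For unit vectors $v$,
$$\psi(x+sv)\ge-\lambda+s\,w\cdot v+s^2.$$

Suppose first that some unit vector $v\in\Gamma$ has $w\cdot v\ge-1/20$. Take $t=1/5$. The balls in (7) lie in $\Pi$, and on them
$$\psi\ge1/200-3\lambda/2\ge\lambda .$$

Otherwise $\Gamma$ contains no line. This forces $L=d+1$ and linear independence of the normals of the $d$ inequalities. Thus $g$ has a centre $a$, and $\Pi=a+\Gamma$. Let $v$ point from $x$ to $a$. Then $-v\in\Gamma$, so $w\cdot v>1/20$. Take $t=\tau$. Since $\|x-a\|\ge2\tau$, the balls in (7) lie in the convex hull of $B(x,\rho)$ and $a$, hence in $\Pi$. On them
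$$\psi\ge\tau/40-3\lambda/2=\lambda .$$

*Step 3: proof of (7) in (c).* Let $a$ be the centre of $g$, let $v$ point from $x$ to $a$, and put $R=\|x-a\|\ge2\tau$. For $s\in[\tau/2,\tau]$ let $\theta=s/R\le1/2$. For $y\in B(x,\rho)$, concavity of $g$ and maximality of $a$ give
$$(g-m)((1-\theta)y+\theta a)\ge(g-m)(y)+\theta(1-\theta)\|y-a\|^2\ge-2\lambda+sR/8\ge\lambda .$$
These points fill $B(x+sv,(1-\theta)\rho)$. So (7) holds with $t=\tau$.

*Step 4: conclusion.* Apply Lemma 3 with $\delta=K^{-4}$ to both values of $t$. This yields
$$\kappa_d(K^{-4})|G|\lesssim|E|\le\varepsilon^2/\lambda^2.$$
Together with (6) and $\kappa_d\le1$, it proves (5). □

**Lemma 4.** *If the Kakeya conjecture holds in dimension $r$, then $\kappa_r(\delta)=\delta^{o(1)}$ as $\delta\to0$.*

**Proof.** Suppose that $\kappa_r(\delta)<\delta^{2\alpha}$ for some $\alpha>0$ and arbitrarily small $\delta$. Take a family of $N$ tubes witnessing this.

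A shear $(y,u)\mapsto(y+wu,u)$ preserves volume and adds $w$ to all slopes. Let $w$ be uniform on $[-2,2]^{r-1}$. A given $a\in[0,1]^{r-1}$ is then within $\delta$ of a new slope with probability $\gtrsim N\delta^{r-1}$. By a union bound, $\lesssim\log(1/\delta)/(N\delta^{r-1})$ shears suffice to achieve this for all points of a $\delta$-net. The union of the sheared tubes has volume $\lesssim\delta^{2\alpha}\log(1/\delta)$.

Each point on an axis has tube volume $\gtrsim\delta^r$ within distance $\delta$. We thus obtain a function $b$ such that
$$S=\{(au+b(a),u):a\in[0,1]^{r-1},\ |u|\le1\}$$
is covered by $\lesssim\delta^{\alpha-r}$ balls of radius $\delta$. We may reduce $b$ modulo $\mathbb Z^{r-1}$ without affecting this bound, since each ball meets segments with only boundedly many integer parts of $b$.

Choose such $\delta_j,b_j,S_j$ for $j\ge1$. Put $N_j=\lceil1/\delta_j\rceil$, $\rho_0=1$ and $\rho_j=\rho_{j-1}/N_j$. We choose each $\delta_j$ so small that $\rho_{j-1}^{-(r-1)}\le\delta_j^{-\alpha/2}$. Expand $a\in[0,1)^{r-1}$ as $\sum_j\rho_{j-1}a_j$ with $a_j\in\{0,1/N_j,\dots,1-1/N_j\}^{r-1}$, and set
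$$b(a)=\sum_j\rho_{j-1}b_j(a_j).$$

For fixed $a_1,\dots,a_{j-1}$, the segments defined by this $b$ lie within distance $\lesssim\delta_j$ of an image of $S_j$ under an affine map with bounded Lipschitz constant. There are $\rho_{j-1}^{-(r-1)}$ choices of these digits. Hence, for every $j$, the union of all the segments is covered by $\lesssim\delta_j^{\alpha/2-r}$ balls of radius $\delta_j$. Finitely many rotations of its closure form a Besicovitch set of lower Minkowski dimension at most $r-\alpha/2$. □

**Lemma 5.** *For $L\ge2$ and every $K$, some distribution in $\mathcal P$ satisfies*
$$\mathbf E\int|m_{n,K,L}-m|^2d\mu\gtrsim\min\{K,n\}/n.$$

**Proof.** Let $X$ be uniform on $J=\min\{K,n\}$ points of an edge of $I$. Let $Y$ be an independent random sign, so $m=0$. A maximum of $J$ steep tents interpolates arbitrary values at these points. Every minimizer therefore equals the average response at each observed point, and truncation does not change it.

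Let $N$ be binomial with parameters $n$ and $1/J$. By the Cauchy–Schwarz inequality, the expected error is at least
$$\mathbf E\{N^{-1};N\ge1\}\ge\frac{\mathbf P\{N\ge1\}^2}{\mathbf EN}\ge(1-e^{-1})^2\frac Jn.\qquad\square$$

**Proof of Corollary 1.** The upper bound follows from Theorem 1(a) if $p^*>0$, and from $R_n(L)\le(\beta_n+1)^2$ if $p^*=0$.

If $p^*=p$, use the minimax lower bound of order $n^{-2p/(2p+d)}$ for bounded $(p,C)$-smooth functions, uniform design and normal errors (Stone (1982)). These distributions belong to $\mathcal P$ when the error variance is a small constant.

Now let $p^*<p$. For a small constant $0<c\le1$, the class $\mathcal P$ contains the distributions with uniform $X$ and $Y=c\,m^\pm(X)$. Once $\beta_n\ge2$, every truncated member of $\mathcal F(K,L)$ has $L_2$ error at least $c^2A^\pm(K,L)$ under them. For $L=1$, Theorem 2(a) finishes the proof.

For $L\ge2$ put $K^*=\lceil n^{d/(2p^*+d)}\rceil$. If $K\ge K^*$, apply Lemma 5. If $K<K^*$, use $\mathcal F(K,L)\subset\mathcal F(K^*,L)$ and part (a), (b) or (c) of Theorem 2, according as $p^*=0$, $1$ or $2$. We get
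$$R_n(L)\gtrsim n^{-2p^*/(2p^*+d)}\,\kappa_{\min\{L,d\}}\big((K^*)^{-4}\big).$$
Lemma 4 completes the proof. □

For the converse we first strengthen a hypothetical counterexample, so that every horizontal section loses two dimensions.

**Lemma 6.** *Suppose that the Kakeya conjecture fails in some dimension. Then there are $q\in\mathbb N$ and $c>0$ with the following property. For infinitely many $N$ there is $b:[0,1]^q\to[-c,c]^q$ such that, for every $|u|\le1$, the set*
$$S_u=\{au+b(a):a\in[0,1]^q\}$$
*is covered by $cN^{q-2}$ cubes of side $1/N$.*

**Proof.** Take a counterexample in $\mathbb R^r$ and cut it into horizontal slabs of height $1/(2\sqrt r)$. Each unit segment with direction $(a,1)$, $a\in[0,1]^{r-1}$, crosses one slab completely. Translate the finitely many slabs onto one another and dilate. We obtain a bounded function $b_0$ and $\alpha>0$ such that
$$\{(au+b_0(a),u):a\in[0,1]^{r-1},\ |u|\le2\}$$
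meets at most $N^{r-3\alpha}$ grid cubes of side $1/N$, for infinitely many $N$.

Call a horizontal layer of the grid bad if it contains more than $N^{r-1-\alpha}$ of these cubes. At most $N^{1-2\alpha}$ layers are bad. Fix an integer $J\ge4/\alpha$, and let $\sigma_1,\dots,\sigma_J$ be independent and uniform on $[-1,1]$.

An interval of length $1/N$, shifted by $\sigma_i$, meets the heights of a bad layer with probability at most $N^{-2\alpha}$. This happens for at least $J/2$ indices with probability at most $2^JN^{-4}$. Take a union bound over $2N$ intervals covering $[-1,1]$. For large $N$ we can fix the shifts so that, for every $|u|\le1$, at least half of the heights $u+\sigma_i$ avoid the bad layers.

Put $q=J(r-1)$ and $b(a_1,\dots,a_J)=(a_i\sigma_i+b_0(a_i))_{i\le J}$. Then $S_u$ is the product of the sections at the heights $u+\sigma_i$. It is covered by $\lesssim N^{q-\alpha J/2}\le N^{q-2}$ cubes. □

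**Proof of Theorem 3.** Take $q,N,b$ from Lemma 6 and put
$$Q=(q+1)(q+3),\qquad H=\lfloor N^{1/(q+4)}\rfloor,\qquad h=1/H.$$
Let $\Lambda$ be a large constant, to be fixed below independently of $N$.

*Step 1: tubes in $\mathbb R^{q+1}$.* For a grid point $(z_0,s_0)\in N^{-1}\{0,\dots,N-1\}^{q+1}$ write $z_0=h(j+a)$, where $j\in\{0,\dots,H-1\}^q$ and $a\in[0,1)^q$. Define
$$P_{z_0,s_0}(z,s)=\frac N\Lambda\big(z-z_0-b(a)(s-s_0)\big).$$
Let $E$ be the set of $(z,s)\in[0,1]^{q+1}$ such that $\|P_{z_0,s_0}(z,s)\|_\infty\le1$ for some grid point with $|s-s_0|\ge h$. For such a grid point,
$$z_0+b(a)(s-s_0)\in hj+(s-s_0)S_{h/(s-s_0)}.$$
For fixed $s$ there are at most $NH^q$ pairs $(s_0,j)$. By Lemma 6, each contributes measure $\lesssim N^{-2}$ to the section of $E$ at $s$. Therefore
$$|E|\lesssim H^q/N\le h^4 .$$
If $(z,s)\in[0,1]^{q+1}\setminus E$ and $\|P_{z_0,s_0}(z,s)\|_\infty\le1$, then $|s-s_0|<h$. Since $b$ is bounded, $(z,s)$ is then within distance $\lesssim h$ of $(z_0,s_0)$.

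*Step 2: a system in $\mathbb R^d$.* Write $\mathbb R^d=(\mathbb R^{q+1})^k\times\mathbb R^{d'}$, where $d'=d-k(q+1)\ge0$. Divide $I$ into boxes of side $1/N$ in the first $k$ blocks and side $h$ in the last block. Their number is
$$K=N^{k(q+1)}H^{d'}\lesssim H^{d+Qk}.$$
To the lower corner $x_0$ of a box attach an affine map into $\mathbb R^{d-k}$. It consists of the maps of Step 1 in the first $k$ blocks and of $(x'-x_0')/(\Lambda h)$ in the last. Fix $\Lambda$ so large that its maximum norm is at most $1/(2d^2)$ on the box.

This is a $(d-k,1/(2d^2))$-system. Its reach is at most $\sqrt d$ everywhere. It is $\lesssim h$ unless one of the first $k$ blocks of $x$ lies in $E$. Since $p\le2$,
$$\int_ID^{2p}dx\lesssim h^{2p}+h^4\lesssim h^{2p}.$$
Lemma 1(b) and (2) now give, whenever $K(d+2-k)\le n^2$,
$$R_n(d+2-k)\lesssim\frac{H^{d+Qk}\log(n)^3}{n}+H^{-2p}.$$
For each of the infinitely many $H$, choose $n$ with $n/\log(n)^3$ of order $H^{2p+d+Qk}$. □

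**Proof of Corollary 2.** Corollary 1 shows that (i) implies (ii), and (ii) contains (iii) and (iv). Suppose that (i) fails. Theorem 3 with $k=2$, $p=1$ and $d\ge2Q$ contradicts (iii). With $k=1$, $p=2$ and $d>Q$ it contradicts (iv), because then $4/(4+d+Q)>2/(2+d)$. □
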